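# Sharp thresholds for the wavelet coefficients of the biperiodogram

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wavelet estimators of the bispectrum threshold the coefficients of the biperiodogram as if their errors were Gaussian. For a record of length $T$, this has been justified up to resolution $T^{(1-\delta)/2}$, whereas the biperiodogram has details up to resolution $T$.

We determine, to first order, the largest error at every resolution between $T^\rho$ and $T$, for any fixed $\rho>0$. The signal is stationary, with a positive spectral density and a factorial-type bound on its summed cumulants. The wavelets are $C^2$ with compact support, and the tapers are Lipschitz. The Gaussian threshold is correct to first order up to resolution $T/(\tau_c\log^2T)$ and too small beyond it. The constant $\tau_c$ depends only on the wavelet and the tapers. We also obtain a Gumbel law for the maximum of the normalized, untapered biperiodogram over the Fourier frequencies of the inner triangle.

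## 1 Introduction

A peak in an estimated bispectrum is usually read as a coupling between three frequencies [1]. To keep or discard such a peak, one must know how large the estimation error can be over the whole bifrequency domain.

At order two this problem is well understood. The maximum of the periodogram was studied in [2, 3, 4], and that of smoothed estimators in [5]. Gaussian wavelet thresholds were justified in [6], and larger fine-scale thresholds for the log-periodogram were proposed in [7]. At order three, central limit theorems [8, 9] and error bounds [10, 11] are available, but we know of no sharp result on maxima. The closest work is that of Touati and Pesquet [12]. They give a Gaussian approximation for the wavelet coefficients of the biperiodogram when $T^\rho\le2^j\le T^{(1-\delta)/2}$, and they discard all finer levels.

We ask where the Gaussian threshold really stops being valid, and what replaces it. Under the cumulant condition of [12], with a positive spectral density and regular wavelets and tapers, it stops at $2^j=T/(\tau_c\log^2T)$. Two sources of error compete there. One is the sum of many small contributions spread over the record. The other is the chance coincidence in time of three wave packets whose frequencies add up to zero. The second is present even in Gaussian white noise, and the transition does not depend on the distribution of the signal.

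The competition between many small terms and one large term is known for independent sums with stretched exponential tails [13, 14]. Here we must identify the large term, allow for dependence described only by cumulants, and treat up to $T^2$ coefficients built from $T$ observations.

Section 2 fixes the notations and hypotheses. Section 3 states and proves the main theorem. Section 4 locates the transition and gives its consequences for the estimator. Section 5 treats the unsmoothed biperiodogram.

## 2 Hypotheses and Notations

We write $e(x)=e^{2i\pi x}$, and $|x|_{\mathbf T}$ for the distance from $x$ to $\mathbf Z$. The signal $X$ has covariance $r$, spectral density $f(\lambda)=\sum_u r(u)e(-u\lambda)$ and bispectrum $g$. Given tapers $h_1,h_2,h_3$, put $\eta=h_1h_2h_3$, $H=\sum_{t=0}^{T-1}\eta(t/T)$ and

$$d_a(\lambda)=\sum_{t=0}^{T-1}h_a(t/T)X_te(-t\lambda),\qquad I_T(\lambda_1,\lambda_2)=\frac{d_1(\lambda_1)d_2(\lambda_2)d_3(-\lambda_1-\lambda_2)}{H}.$$

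Let $\Psi$ be one of the separable wavelets $\phi\otimes\psi$, $\psi\otimes\phi$, $\psi\otimes\psi$. At level $j$ we put

$$N=2^j,\qquad n=T/N,\qquad L=\log T.$$

For $k=(k_1,k_2)\in\{0,\dots,N-1\}^2$, let $k_3=-k_1-k_2$ and $f_k=\prod_{a=1}^3f(k_a/N)$. The empirical coefficient and its standardized error are

$$\tilde\alpha_{j,k}=\int_{\mathbf R^2}I_T(\lambda)\,N\Psi(N\lambda-k)\,d\lambda,\qquad F_{j,k}=\frac{\tilde\alpha_{j,k}-E\tilde\alpha_{j,k}}{\sigma_{j,k}},\qquad \sigma_{j,k}^2=\frac{T\|\eta\|_2^2f_k}{2H^2}.$$

When $N$ and $n$ are large, the real and imaginary parts of most $F_{j,k}$ have variance close to one. The Gaussian threshold is therefore $\sqrt{2\log N^2}=2\sqrt{\log N}$.

**Assumption 1** *The signal is real, zero-mean and strictly stationary, and $\min f>0$. There are $C_1,\gamma\ge0$ such that, for every $q\ge2$,*

$$\sum_{u_2,\dots,u_q}|\mathrm{cum}(X_0,X_{u_2},\dots,X_{u_q})|\le C_1^q(q!)^{1+\gamma}.$$

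This is the cumulant condition of [6, 12]. Assumption 1 holds, for example, for ARMA signals with no pole or zero on the unit circle, driven by independent centered chi-square variables.

**Assumption 2** *The functions $\phi,\psi$ are real, $C^2$, compactly supported, and generate an orthonormal wavelet basis. The tapers are real and Lipschitz on $[0,1]$, and $\int\eta>0$.*

The case $h_a=1$ is allowed.

We identify a kernel $A$ in three variables with the trilinear form $A(z_1,z_2,z_3)$ that it defines. Its norm $\|A\|_*$ is the supremum of $|A(z_1,z_2,z_3)|$ over complex unit vectors of $L^2$ or $\ell^2$. With $\hat\Psi(u)=\int\Psi(x)e(-u\cdot x)\,dx$, define on $[0,n)^3$

$$G_n(s)=\frac{\sqrt2}{\|\eta\|_2}\,\hat\Psi(s_1-s_3,s_2-s_3)\prod_{a=1}^3h_a(s_a/n),\qquad \kappa_n=\|G_n\|_*,$$

and put $G_n=0$ elsewhere. Assumption 2 gives, inside the cube,

$$|G_n|+|\nabla G_n|\le C\omega^2,\qquad \omega(s)=(1+|s_1-s_3|)^{-1}(1+|s_2-s_3|)^{-1}.\tag{1}$$

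As $n\to\infty$,

$$\kappa_n\to\kappa=\sqrt2\,c_\Psi\frac{\|\eta\|_\infty}{\|\eta\|_2},\qquad c_\Psi=\sup_{\|z_a\|_2=1}\Big|\iint\Psi(x,y)z_1(x)z_2(y)z_3(x+y)\,dx\,dy\Big|.\tag{2}$$

Indeed, replacing the product of tapers by $\eta(s_3/n)$ changes $G_n$ by at most $Cn^{-1/2}\omega^{3/2}$. By Schur's test, this changes the norm by $O(n^{-1/2})$. By Plancherel's theorem, the translation-invariant kernel $\hat\Psi(s_1-s_3,s_2-s_3)$ has norm $c_\Psi$. This gives the upper bound in (2). For the lower bound, translate compactly supported near-maximizers to a place where $|\eta|$ is nearly maximal.

Moreover, $\kappa_n$ is continuous in $n$, and it is positive because $\hat\Psi$ is analytic and nonzero. Hence $\kappa_n$ is bounded above and away from zero for $n\ge1$.

## 3 The sharp threshold

The threshold is expressed through

$$\Lambda_j(x)=\max_{0\le y\le x}\Big\{\sqrt{2(x-y)}+\frac{\kappa_n}{\sqrt n}\Big(\frac y3\Big)^{3/2}\Big\}.\tag{3}$$

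The first term corresponds to a Gaussian fluctuation of probability about $e^{-(x-y)}$. The second corresponds to three wave packets, each of probability about $e^{-y/3}$.

**Theorem 1** *Let Assumptions 1 and 2 hold. Fix $0<\rho<1$, and let $j=j(T)$ satisfy $T^\rho\le N\le T$. Let $\mathcal N_j(\theta)$ be the number of $k$ such that $|F_{j,k}|>\Lambda_j(\theta\log N)$.*

*i) If $0<\theta<2$, then $\log\mathcal N_j(\theta)/\log N\to2-\theta$ in probability.*

*ii) If $\theta>2$, then with probability tending to one, $\mathcal N_j(\theta)=0$ simultaneously at all levels in this range.*

*In particular,*

$$\frac{\max_k|F_{j,k}|}{\Lambda_j(2\log N)}\longrightarrow1\quad\text{in probability}.$$

*The same statements hold for the real parts and for the imaginary parts of the $F_{j,k}$.*

**Proof.**

We call a quantity *negligible* if it is $O(T^{-c})$ for every $c$. By passing to subsequences, we may assume that $n$ has a finite or infinite limit. The estimates below are uniform in $k$. They are also uniform in $j$, because the sequence $j(T)$ is arbitrary. We drop the index $j$ and put $\ell=\sqrt L+L^{3/2}/\sqrt n$. Then $\Lambda(\theta\log N)\asymp\ell$, and

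$$c^{1/2}\Lambda(x)\le\Lambda(cx)\le c^{3/2}\Lambda(x)\qquad(c\ge1).$$

So an error $o(\ell)$ in a coefficient amounts to a change $o(1)$ in $\theta$.

**Step 1. Reduction to Wick products.** For $t\in\mathbf Z^3$ put

$$K(t)=\frac{G_n(t/N)}{N\sqrt T},\qquad K_k(t)=K(t)\,e\Big(-\frac{k_1t_1+k_2t_2+k_3t_3}N\Big).$$

Expanding $I_T$ shows that $F_k$ is the centered version of $f_k^{-1/2}\sum_tK_k(t)X_{t_1}X_{t_2}X_{t_3}$. Comparing $G_n$ with its step approximation, we get from (1) that

$$\|K\|_*=(\kappa_n+o(1))\,n^{-1/2}.$$

Likewise $v=\frac12\|K\|_2^2$ is bounded, and $v\to1$ if $n\to\infty$.

For a kernel $A$, let $W(A)=\sum_tA(t)\,{:}X_{t_1}X_{t_2}X_{t_3}{:}$. The Wick product is $X_{t_1}X_{t_2}X_{t_3}$ minus its mean and minus the three terms $r(t_a-t_b)X_{t_c}$, where $\{a,b,c\}=\{1,2,3\}$.

We first check that these three linear terms do not matter. With $t_a=t_b+u$, each contributes

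$$\sum_ur(u)e(-k_au/N)M_{u,k_c},\qquad M_{u,k_c}=\sum_{t_c}X_{t_c}e(-k_ct_c/N)\sum_{t_b}K(t)e(k_ct_b/N).$$

As a function of $t_b$, the kernel $K$ has absolute sum $O(T^{-1/2})$ and total variation $O(N^{-1}T^{-1/2})$. By Abel summation, the inner sum is at most $CT^{-1/2}(1+N|k_c/N|_{\mathbf T})^{-1}$. Assumption 1 then gives

$$\|M_{u,k_c}\|_{L^4}\le C(1+N|k_c/N|_{\mathbf T})^{-1}.$$

We sum fourth powers over $k_c$ modulo $N$, and then use $\sum|r(u)|<\infty$. This shows that $\max_k|F_k-f_k^{-1/2}W(K_k)|$ is bounded in $L^4$. Its maximum over all levels is thus $O_P(L^{1/4})=o_P(\ell)$.

It remains to study, for a fixed complex number $\zeta$ of modulus one,

$$V_k=f_k^{-1/2}W(A_k),\qquad A_k=\mathrm{Re}(\zeta K_k).$$

Call a real kernel *$\epsilon$-dominated* if it is supported in $[0,T)^3$ and

$$|A(t)|\le\epsilon\,(N\sqrt T)^{-1}\omega(t/N)^{3/2}.$$

Let $X'$ be the Gaussian signal with covariance $r$, and put $\beta=3\gamma+6$.

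**Lemma 1** *If $B_1,\dots,B_q$ are $\epsilon$-dominated and $q\ge2$, then*

$$|\mathrm{cum}(W(B_1),\dots,W(B_q))|\le(C\epsilon)^q(q!)^\beta n^{1-q/2}.$$

*For $q=2$, replacing $X$ by $X'$ changes this cumulant by $O(\epsilon^2/N)$. Moreover, $P(|W(B_1)|>\epsilon L^{\beta+2})$ is negligible.*

*Proof.* Arrange the $3q$ time variables in $q$ rows. By the diagram formula [15], the cumulant of the Wick products is a sum of products of cumulants of $X$. The sum runs over partitions that connect all rows and have no block inside a single row. Such a partition has $p\le3q/2$ blocks.

In each row, the two factors of $\omega^{3/2}$ define two edges between blocks. The resulting graph is connected. Keep a spanning tree, bound the other factors by one, and sum from the leaves. A block of size $s$ contributes at most $C_1^s(s!)^{1+\gamma}$, an edge contributes $CN$, and the root contributes a further factor $T$. The partition therefore contributes at most

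$$(C\epsilon)^q((3q)!)^{1+\gamma}(N\sqrt T)^{-q}\,TN^{p-1}.$$

There are at most $(3q)!\le27^q(q!)^3$ partitions, which proves the first claim. For $q=2$, partitions other than pairings have $p\le2$, which proves the second. Finally, the moment-cumulant formula gives $\|W(B_1)\|_{L^q}\le C\epsilon q^{\beta+1}$ for even $q$. Markov's inequality with $q\asymp L$ proves the last claim. ∎

**Step 2. Transfer to a Gaussian signal.** For random vectors $\xi,Z$, write $\xi\approx_bZ$ if, uniformly over Borel sets $S$,

$$P(\xi\in S)\le(1+o(1))\,P(\mathrm{dist}(Z,S)\le L^{-b})+\text{negligible},$$

and the same holds with $\xi$ and $Z$ exchanged.

The next lemma is a multivariate relative of the lemma of Rudzkis, Saulis and Statulevičius [16]. Related bounds under exponential moments are due to Zaitsev [17]. The use of band-limited smoothing followed by a Taylor expansion is taken from [18].

**Lemma 2** *For every $b\ge1$ there is $B=B(b,\beta)\ge1$ with the following property. Let $\xi$ be a centered vector of dimension $m\le L^b$, whose coordinates have variances at most $L^b$. Suppose that all their joint cumulants of order $q\ge3$ are at most $(q!)^\beta L^{-Bq}$ in modulus. Then $\xi\approx_bZ$, where $Z$ is centered Gaussian with the same covariance.*

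*Proof.* Add to both vectors an independent Gaussian vector of covariance $L^{-4b-4}\mathrm{Id}$. Its norm exceeds $L^{-b}/3$ with negligible probability. The new covariance and its inverse are bounded by powers of $L$. After whitening and increasing $b$ and $B$, we may therefore assume that $Z$ is standard.

Let $p$ be a real polynomial of degree at most $D$, where $D$ is bounded by a fixed power of $L$. The moment-cumulant formula reads

$$Ep(\xi)^2=E\,(e^{\mathcal L}p^2)(Z),\qquad \mathcal L=\sum_{q=3}^{2D}\frac1{q!}\sum_{i_1,\dots,i_q}\mathrm{cum}(\xi_{i_1},\dots,\xi_{i_q})\,\partial_{i_1}\cdots\partial_{i_q}.$$

By Hermite expansion, $\partial_i$ has Gaussian $L^2$ norm at most $\sqrt D$ on polynomials of degree at most $D$. Leibniz's rule and the Cauchy–Schwarz inequality give

$$|E\,\partial_{i_1}\cdots\partial_{i_q}(p^2)(Z)|\le(2\sqrt D)^qEp(Z)^2.$$

The relative difference between $Ep(\xi)^2$ and $Ep(Z)^2$ is therefore at most

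$$\exp\Big(\sum_{q=3}^{2D}\big(2m\sqrt D\,(2D)^{\beta}L^{-B}\big)^q\Big)-1=o(1),\tag{4}$$

provided $B$ is large enough.

Let $\chi$ be a product of $m$ rescaled densities proportional to $(\sin u/u)^{2\lceil L^2\rceil}$. We can choose the scale so that $\chi$ has negligible mass outside the ball of radius $L^{-b}/2$, and its angular frequencies are at most $\Omega$, a fixed power of $L$. Let $\varphi$ be the convolution of $\chi$ with the indicator of the $L^{-b}/2$-neighborhood of $S$. Up to negligible errors, $\varphi^2$ lies between the indicator of $S$ and that of its $L^{-b}$-neighborhood.

Take an even integer $D\ge\max(m,100\Omega^2,L^2)$, of that order of size. By Bernstein's inequality, the Taylor polynomial $p$ of $\varphi$ of degree $D-1$ satisfies

$$|\varphi(x)-p(x)|\le(\Omega|x|)^D/D!.$$

Applying (4) to $|x|^D$ gives $E|\xi|^{2D}\le2E|Z|^{2D}\le2(3D)^D$. Thus $\varphi-p$ has $L^2$ norm $O(2^{-D})$ under both laws. Applying (4) to $p$ completes the proof. ∎

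Put $C_0=6B(3,\beta)+6$. We define reference variables $U_k$ as follows.

- At *coarse* levels, where $n>L^{C_0}$, $(U_k)$ is centered Gaussian with the covariance of $(V_k)$.
- At *fine* levels, where $n\le L^{C_0}$, $U_k$ is $V_k$ computed from $X'$.

We claim that in both cases

$$(V_k,V_{k'})\approx_3(U_k,U_{k'}).\tag{5}$$

At coarse levels this follows from Lemmas 1 and 2, because $n^{1-q/2}\le n^{-q/6}$ for $q\ge3$.

At fine levels, cut $[0,T)$ into $L^{O(1)}$ intervals of length at most $NL^{-\beta-6}$. On each product of three intervals, replace $K$ by one of its values. By (1), the resulting change in $A_k$ is $CL^{-\beta-6}$-dominated. By Lemma 1, it changes $V_k$ and $U_k$ by $O(L^{-4})$, outside an event of negligible probability.

The modified pair is a cubic polynomial in the vector $\xi$ formed by the real and imaginary parts of

$$N^{-1/2}\sum_{t\in\mathcal I}X_te(-k_at/N),\qquad N^{-1/2}\sum_{t\in\mathcal I}X_te(-k'_at/N),$$

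where $\mathcal I$ runs over the intervals and $a=1,2,3$. The cumulants of $\xi$ of order $q$ are at most $C_1^q(q!)^{1+\gamma}N^{1-q/2}$. So Lemma 2 applies to $\xi$ for every large fixed $b$.

The polynomials for $X$ and $X'$ coincide, except for a constant of size $L^{O(1)}N^{-1/2}$. They are $L^{O(1)}$-Lipschitz on a ball of radius $L^{O(1)}$ which both vectors leave with negligible probability. Taking $b$ large proves (5).

**Step 3. Tails in Gaussian white noise.** Let $Q(A)$ denote $W(A)$ when the signal is standard Gaussian white noise. For real $A$ put

$$s(A)^2=\mathrm{Var}\,Q(A),\qquad \mu(A)=\sup\{A(z,z,z):z\text{ real},\ \|z\|_2=1\},$$

$$\Lambda_A(x)=\max_{0\le y\le x}\big\{s(A)\sqrt{2(x-y)}+\mu(A)(2y)^{3/2}\big\}.$$

Let $\|A\|_\square$ be the largest operator norm of the three matrices obtained by grouping two indices of $A$. Then $\mu(A)\le\|A\|_\square\le\|A\|_2$. Latała's moment bound [19], in the form given in [20] for polynomials, implies

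$$\|Q(A)\|_{L^p}\le C\big(\sqrt p\,\|A\|_2+p^{3/2}\|A\|_\square\big),\qquad p\ge2.\tag{6}$$

For an $\epsilon$-dominated kernel, direct summation and Schur's test give

$$\|A\|_2\le C\epsilon,\qquad \|A\|_\square\le C\epsilon n^{-1/2}.\tag{7}$$

We also use the following fact.

(P) *A centered polynomial $Y$ of degree at most three in Gaussian variables is nonnegative with probability at least an absolute constant $c_0>0$.*

Indeed, hypercontractivity gives $c\|Y\|_2\le E|Y|=2EY_+\le2\|Y\|_2P(Y>0)^{1/2}$.

**Lemma 3** *Let $A$ be real and supported in $[0,T)^3$, with $|A(t)|\le C(N\sqrt T)^{-1}\omega(t/N)^2$. Let $0\le x\le CL$. For every $\epsilon>0$ and all large $T$,*

$$P\big(Q(A)>\Lambda_A(x)+\epsilon\ell\big)\le e^{-x+\epsilon L},\qquad P\big(Q(A)>\Lambda_A(x)-\epsilon\ell\big)\ge e^{-x-\epsilon L}.$$

*Proof.* It suffices to obtain these bounds with $C\epsilon$ in place of $\epsilon$, when $1/\epsilon$ is a large integer.

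*Independent blocks.* Fix a large integer $R$ and cut the time axis into cells of length $RN$. For each residue $o$ modulo $R$, delete the cells whose number is congruent to $o$. The remaining cells form separated blocks. Let $A^o$ be the restriction of $A$ to triples that lie in a single block.

A triple $t$ is lost for a fraction at most $\min(1,2/(R\,\omega(t/N)))$ of the residues. Hence $A-R^{-1}\sum_oA^o$ is $CR^{-1/2}$-dominated. The same is true of the restriction of $A$ to triples that meet several blocks, because these have $\omega(t/N)\le1/R$. By (6) and (7), we can choose $R$ so that, for any of these remainders, $|Q|\le\epsilon\ell$ outside an event of probability $e^{-x-2L}$.

Below, $C'$ may depend on $R$ and $\epsilon$. We have $Q(A^o)=\sum_iY_i$, with $O(n)$ independent centered terms. Each has variance at most $C'/n$, and the variances add up to at most $s(A)^2$. The value $\mu_i$ of $\mu$ for block $i$ is at most $\mu(A)$, and $\mu(A^o)=\max_i\mu_i$.

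*Upper bound.* We start with Borell's argument for one block [21]. With probability at least $1/2$, the value of $Y_i$, its gradient and its Hessian all have norm at most $C'n^{-1/2}$. Taylor's formula and Gaussian isoperimetry give

$$P\big(|Y_i|>\mu(A)u^3+C'n^{-1/2}(1+u^2)\big)\le e^{-u^2/2},\qquad u\ge0.$$

Put $\mu'=\mu(A)+\epsilon n^{-1/2}$ and $J(y)=\frac12(|y|/\mu')^{2/3}$. By (7), the ratio $\mu(A)/\mu'$ is bounded away from one. It follows that

$$E\,|Y_i|^qe^{J(Y_i)}\le C'n^{-q/2},\qquad0\le q\le4.\tag{8}$$

Let $0\le w\le L/(\epsilon\ell)$. Since $n\ell^2\ge L^3$, there is $c>0$, independent of $w$ and $T$, such that $w|y|\le J(y)$ for $|y|\le c\ell$. Define $Y_i'=wY_i$ if $|Y_i|\le c\ell$, and $Y_i'=J(Y_i)$ otherwise. Expand the exponential to second order in the first case. In the second, bound the indicator by $(|Y_i|/c\ell)^3$. With (8), this yields

$$Ee^{Y_i'}\le1+\tfrac12w^2\,\mathrm{Var}\,Y_i+C'n^{-3/2}L^3\ell^{-3}.$$

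The last terms add up to $O(\sqrt L)$.

Let $\Sigma$ be the sum of the $Y_i$ with $|Y_i|\le c\ell$, and let $y$ be the sum of $J(Y_i)$ over the other blocks. By Markov's inequality, outside an event of probability $e^{-x+O(\sqrt L)}$,

$$w\Sigma+y\le x+\tfrac12w^2s(A)^2.$$

We impose this for the finitely many multiples $w$ of $\epsilon L/\ell$ in the allowed range. The value $w=0$ gives $y\le x$. Next take the first multiple above $\sqrt{2(x-y)}/s(A)$, or the largest multiple if there is none. This gives

$$\Sigma\le s(A)\sqrt{2(x-y)}+C\epsilon\ell.$$

The other terms add up to at most $\mu'(2y)^{3/2}$. Hence $Q(A^o)\le\Lambda_A(x)+C\epsilon\ell$. A union bound over $o$, followed by averaging, proves the upper bound.

*Lower bound.* By (7) and the averaging above, some block of some $A^o$ has $\mu_i\ge\mu(A)-\epsilon n^{-1/2}$, if $R$ is large enough. Fix this $o$ and condition on the undeleted variables. The conditional mean of $Q(A)$ is $Q(A^o)$ plus a remainder involving several blocks. By (P) and the remainder estimate, it suffices to prove the lower bound for $Q(A^o)$.

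Let $\Gamma$ be the coordinate of the white noise along a unit vector that attains $\mu_i$. Then $E(Y_i\mid\Gamma)=\mu_i(\Gamma^3-3\Gamma)$. Using (P) on the event $\Gamma>\sqrt{2y}+2$, we get

$$P\big(Y_i\ge\mu_i(2y)^{3/2}\big)\ge e^{-y-O(\sqrt L)},\qquad0\le y\le x.\tag{9}$$

If $n\le L^{3/2}$ or $s(A)\le\epsilon$, the first term of $\Lambda_A$ is $O(\epsilon\ell)$. We then take $y=x$ and apply (P) to the sum of the other blocks.

Otherwise, let $y$ attain $\Lambda_A(x)$. A triple lost from $A^o$ either has $t_3$ within $RN$ of a deleted cell, or has diameter at least $RN$. Thus $\|A-A^o\|_2^2\le C/R+CR/n$. For large $R$, the sum of the other blocks therefore has standard deviation $s'\ge s(A)-\epsilon/2$.

Divide these blocks into $q=\lceil\epsilon^2L\rceil$ groups, each of variance $(1+o(1))s'^2/q$. This is possible because $1/n=o(1/q)$. By (8) and Lyapunov's theorem, the group sums are asymptotically normal. Each exceeds $s'\sqrt{2(x-y)}/q$ with probability at least $c\epsilon\,e^{-(x-y)/q}$, where $c$ does not depend on $\epsilon$. By independence, all do so with probability at least $e^{-(x-y)-\epsilon L}$. Combining this with (9) proves the lower bound. ∎

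**Step 4. The parameters of a coefficient.** Fix $0<\nu<0.04$ and put $\delta=N^{\nu-1}$. Let $J_a$ be the arc of radius $\delta$ centered at $k_a/N$. Let $P_a$ be the projection on sequences whose spectrum lies in $J_a$, and define

$$K_k^\circ(z_1,z_2,z_3)=K_k(P_1z_1,P_2z_2,P_3z_3).$$

By (1), shifting one argument of $K$ by $1\le u\le N$ changes $K$ by at most $C(u/N)^{1/2}$ in $\ell^2$, boundary terms included. The average of $|e(u\lambda)-1|^2$ over $1\le u\le\lceil1/\delta\rceil$ is at least one when $|\lambda|_{\mathbf T}\ge\delta$. Plancherel's theorem therefore gives

$$\|K_k-K_k^\circ\|_2\le CN^{-\nu/2}.\tag{10}$$

At fine levels this is also $o(n^{-1/2})$.

Write $X'$ as white noise filtered by $\sqrt f$. On $J_a$, this filter differs from the constant $\sqrt{f(k_a/N)}$ by $o(1)$. Applying an operator in one index multiplies $\|\cdot\|_2$ and $\|\cdot\|_\square$ by at most its norm. Together with (6), (7), (10) and Lemma 1, this has two consequences:

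- At all levels, $\mathrm{Cov}(U_k,U_{k'})=\mathrm{Cov}(Q(A_k),Q(A_{k'}))+o(1)$.
- At fine levels, $U_k=Q(A_k)+o(\ell)$ outside an event of negligible probability.

Consider the nine numbers

$$|k_a/N|_{\mathbf T},\qquad |k_a/N-\tfrac12|_{\mathbf T},\qquad |(k_a-k_b)/N|_{\mathbf T}\quad(a<b).$$

Call $k$ *generic* if they all exceed $2\delta$, an *edge* index if exactly one does not, and a *corner* index otherwise. There are $O(N^{1+\nu})$ edge indices and $O(N^{2\nu})$ corner indices.

*Variances.* We have $s(A)^2=\sum_\pi\langle A,A^\pi\rangle$, where $\pi$ runs over the permutations of the three indices. For $A=\mathrm{Re}(\zeta K_k^\circ)$, this is a sum of twelve terms of modulus at most $v$. They correspond to the images of $J_1\times J_2\times J_3$ under permutations and a global change of sign. A term vanishes unless its image meets the original cube.

For generic $k$, only the identity contributes. For an edge index, at most one other image contributes: either a transposition, when $k_a$ is close to $k_b$, or a transposition with a change of sign, when $k_c$ is close to zero. Thus $s(A_k)^2=v+o(1)$ for generic $k$. It is at most $2v+o(1)$ for an edge index, and at most $12v+o(1)$ always.

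*Cubic maxima at fine levels.* Put $\mu_0=6^{-3/2}\kappa_nn^{-1/2}$. For a real unit vector $z$, let $p_a=\|P_az\|_2^2$. This is also the energy of $z$ in $-J_a$, and

$$|K_k^\circ(z,z,z)|\le\|K\|_*\sqrt{p_1p_2p_3}.$$

For generic $k$, the six arcs $\pm J_a$ are disjoint. Hence $\sum p_a\le1/2$ and $\sqrt{p_1p_2p_3}\le6^{-3/2}$. Conversely, take unit near-maximizers $z_a$ of $\zeta K_k^\circ$, with spectra in $J_a$ and with a positive value. The real unit vector $6^{-1/2}\sum_a(z_a+\bar z_a)$ shows that the bound is asymptotically attained. So $\mu(A_k)=(1+o(1))\mu_0$.

For an edge index, $J_1,J_2,J_3$ are disjoint unless some $k_a$ is close to some $k_b$. In that case $J_a,-J_b,J_c$ are disjoint. Either way $\sum p_a\le1$, and $\mu(A_k)\le(2^{3/2}+o(1))\mu_0$. For every index, $\mu(A_k)\le(6^{3/2}+o(1))\mu_0$.

*Pairs.* Let $\mathcal D$ be the set of $k$ whose coordinates are multiples of $\lceil3N^\nu\rceil$ and for which $k/N\in[0.10,0.11]\times[0.20,0.21]$. Its elements are generic, and $|\mathcal D|\asymp N^{2-2\nu}$. Call distinct $k,k'\in\mathcal D$ *linked* if $k_a=k_a'$ for some $a\in\{1,2,3\}$. They then share this one arc and its mirror image, and all their other arcs are disjoint.

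For a linked pair, the kernel $A=(A_k+A_{k'})/2$ has $s(A)^2=v/2+o(1)$. If the shared arc is $J_1$, for instance, then

$$\sqrt{p_1}\Big(\sqrt{p_2p_3}+\sqrt{p_2'p_3'}\Big)\le\sqrt{p_1(p_2+p_2')(p_3+p_3')}\le6^{-3/2}.$$

So $\mu(A)\le(\frac12+o(1))\mu_0$ at fine levels.

If $s(A)^2\le cv+o(1)$ and $\mu(A)\le(c^{3/2}+o(1))\mu_0$, then $\Lambda_A(x)\le\Lambda(cx)+o(\ell)$. When $n$ is bounded, $v$ need not tend to one, but the variance term is then $o(\ell)$. We apply Lemma 3 at fine levels. At coarse levels we use the Gaussian tail, since there $\Lambda(x)=\sqrt{2x}+o(\ell)$. For $y=\Lambda(\theta\log N)+o(\ell)$, we obtain

$$\begin{aligned}
P(U_k>y)&=N^{-\theta+o(1)}&&\text{for generic }k,\\
P(U_k>y)&\le N^{-\theta/2+o(1)}&&\text{for edge indices},\\
P(U_k>y)&\le N^{-\theta/12+o(1)}&&\text{for corner indices},\\
P(U_k>y,\,U_{k'}>y)&\le N^{-2^{2/3}\theta+o(1)}&&\text{for linked pairs}.
\end{aligned}\tag{11}$$

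Finally, let $k,k'\in\mathcal D$ be distinct and not linked. Then $(U_k,U_{k'})$ is within $L^{-4}$ of an independent pair, outside an event of negligible probability. At fine levels, replace the kernels by $K_k^\circ$ and $K_{k'}^\circ$, which use disjoint parts of the spectrum of $X'$, and apply (6) and (10). At coarse levels the pair is Gaussian, and its covariance is $O(N^{-\nu/2})$ by (10) and Lemma 1.

**Step 5. Counting.** Put $y_0=\Lambda(\theta\log N)$. By (5) and (11), the expected number of $k$ with $V_k>y_0$ is at most

$$N^{o(1)}\big(N^{2-\theta}+N^{1+\nu-\theta/2}+N^{2\nu-\theta/12}\big).$$

Choose $\nu$ small in terms of $\theta$. For $\theta<2$, this is at most $N^{2-\theta+o(1)}$. For $\theta>2$, it is at most a negative power of $T$, and can be summed over the $O(L)$ levels. Markov's inequality, applied to a sufficiently fine finite set of phases $\zeta$, proves ii) and the upper bound in i).

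For the lower bound, let $\theta<2$ and $k\in\mathcal D$. Divide $[y_0,y_0+1]$ into $\lfloor L^2\rfloor$ equal intervals. By (11), $\log P(U_k>y)$ varies by $O(1/L)$ on at least one of them. Let $y_k$ be its midpoint, and let $\mathcal E_k=\{V_k>y_k\}$. By (5),

$$P(\mathcal E_k)=(1+o(1))P(U_k>y_k)=N^{-\theta+o(1)}.$$

For distinct indices that are not linked, (5) and the end of Step 4 give

$$P(\mathcal E_k\cap\mathcal E_{k'})\le(1+o(1))P(\mathcal E_k)P(\mathcal E_{k'}).$$

The number $Y$ of events $\mathcal E_k$ that occur has mean $N^{2-2\nu-\theta+o(1)}$, which tends to infinity for small $\nu$. The $O(N^3)$ linked pairs contribute at most $N^{3-2^{2/3}\theta+o(1)}$ to $EY^2$. This is $o((EY)^2)$, because

$$(2-2^{2/3})\theta+4\nu<0.83+0.16<1.$$

Hence $Y/EY\to1$ in probability. As $\nu$ is arbitrarily small, this proves the lower bound in i), for every $\zeta$. The statement on the maximum follows by letting $\theta$ approach 2 from both sides. ∎

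## 4 Consequences for the estimator

Theorem 1 gives a threshold that removes the error at all levels $T^\rho\le2^j\le T$, namely

$$(1+\epsilon)\,\sigma_{j,k}\,\Lambda_j(2\log N).$$

The factor $1+\epsilon$ cannot be replaced by $1-\epsilon$. Since factors $1+o_P(1)$ do not affect the theorem, $f$ may be replaced in $\sigma_{j,k}$ by any uniformly consistent estimator.

We first compare this threshold with the Gaussian one.

**Corollary 1** *Under the hypotheses of Theorem 1, put*

$$\tau_c=\frac{\kappa^2}8=\Big(\frac{c_\Psi\|\eta\|_\infty}{2\|\eta\|_2}\Big)^2,\qquad \mathcal R_j=\frac{\max_k|F_{j,k}|}{2\sqrt{\log N}}.$$

*Then $\mathcal R_j\to1$ in probability if and only if $\liminf n/\log^2T\ge\tau_c$. If $n/\log^2T\to\tau\in(0,\infty)$, then in probability*

$$\mathcal R_j\longrightarrow\max_{0\le z\le1}\Big\{\sqrt{1-z}+4\sqrt{\frac{\tau_c}{27\tau}}\;z^{3/2}\Big\}.$$

*If $n=o(\log^2T)$, then $\max_k|F_{j,k}|=(1+o_P(1))\,\kappa_nn^{-1/2}(\frac23\log T)^{3/2}$.*

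**Proof.** Substituting $y=xz$ in (3) gives

$$\Lambda_j(x)=\sqrt{2x}\,\max_{0\le z\le1}\{\sqrt{1-z}+bz^{3/2}\},\qquad b=\frac{\kappa_nx}{\sqrt{54n}}.$$

Put $w=\sqrt{1-z}$. The maximum equals one exactly when $b^2(1-w)(1+w)^3\le1$ for all $w\in[0,1]$. The largest value of $(1-w)(1+w)^3$ is $27/16$, attained at $w=1/2$. So the condition is $b\le4/\sqrt{27}$. Now take $x=2\log N$ and use (2), noting that $\log N\sim\log T$ when $n=O(\log^2T)$. ∎

The transition is abrupt: at $\tau=\tau_c$, the maximizing value of $y/x$ in (3) jumps from 0 to $3/4$. The constant $\tau_c$ is smallest without a taper. The Hann taper $h_a(x)=\sin^2\pi x$ multiplies it by $1024/231\approx4.43$, which moves the transition by more than two levels.

Secondly, we consider what happens if thresholds of Gaussian size are used at much finer levels. Assumption 1 gives $|E\tilde\alpha_{j,k}|\le C/N$, so the coefficients that survive there are spurious. In [12], the estimator is improved by averaging it over shifts and over symmetries of the bispectrum. These symmetries permute $\lambda_1,\lambda_2,-\lambda_1-\lambda_2$, possibly with a change of sign and a complex conjugation. Such averaging does not repair the error.

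**Corollary 2** *Let Assumptions 1 and 2 hold, with $h_1=h_2=h_3$. Let $\hat g$ be obtained by soft or hard thresholding of the real and imaginary parts of the wavelet coefficients of $I_T$ up to level $j_1$, finer levels being discarded. Suppose that the thresholds are $O(\sqrt{\log T/T})$, that $2^{j_1}\le T$, and that $T/2^{j_1}=o(\log^2T)$. Let $\hat g^{**}$ be the average of this estimator over a fixed finite set of shifts containing zero, and over any nonempty set of symmetries. Then*

$$\|\hat g^{**}-g\|_2^2=T^{1+o_P(1)}.$$

The error thus grows with the same exponent as the variance of the raw biperiodogram.

**Proof.** Assumption 1 gives $E|d_a(\lambda)|^6\le CT^3$, so $\|I_T\|_2^2=O_P(T)$. Thresholding and averaging do not increase the norm, and $g$ is bounded. This proves the upper bound.

For the lower bound we use the inner product $\langle u,v\rangle=\mathrm{Re}\int u\bar v$. Thresholding preserves signs, so every shifted estimator has a nonnegative inner product with $I_T$. The symmetries are isometries that fix $I_T$. Therefore $\langle\hat g^{**},I_T\rangle\ge c\langle\hat g,I_T\rangle$.

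Fix a small $\theta>0$. At level $j_1$ we have $\Lambda_{j_1}(\theta\log N)/\sqrt L\to\infty$. By Theorem 1, with probability tending to one, at least $T^{2-2\theta}$ real parts exceed, in absolute value, both $T^{-1/2}$ and twice their threshold. Then $\langle\hat g,I_T\rangle\ge\frac12T^{1-2\theta}$. The Cauchy–Schwarz inequality gives $\|\hat g^{**}\|_2^2\ge T^{1-5\theta}$ with probability tending to one. ∎

## 5 The unsmoothed biperiodogram

Theorem 1 is a first-order result and gives no limit law. Without smoothing, Lemma 2 yields one, and hence asymptotic critical values for the highest peak when $f$ is known.

Take $h_a=1$ and write $d=d_a$. For integers $0<k<T/2$, let $\mathcal P_k=|d(k/T)|^2/E|d(k/T)|^2$. On the inner triangle

$$\Delta_T=\{(k_1,k_2):0<k_1<k_2,\ k_1+k_2<T/2\},$$

the product $\mathcal P_{k_1}\mathcal P_{k_2}\mathcal P_{k_1+k_2}$ is the normalized value of $|I_T(k_1/T,k_2/T)|^2$. Let $M_T$ be its maximum.

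**Theorem 2** *Under Assumption 1, for every real $x$,*

$$P\Big(3M_T^{1/3}-2\log T-\log\log T-\log\frac{\pi}{12\sqrt3}\le x\Big)\longrightarrow\exp(-e^{-x}).$$

*If moreover $\sum_u|r(u)|\log(2+|u|)<\infty$, then $E|d(k/T)|^2$ may be replaced by $Tf(k/T)$.*

**Proof.** Define $u$ by $3u=2L+\log L+\log\frac\pi{12\sqrt3}+x$. Call a point of $\Delta_T$ an *exceedance* if its product is larger than $u^3$. Call it *balanced* if, in addition, its three factors exceed $(1-L^{-1/4})u$.

For independent standard exponential factors, Laplace's method gives the probability of an exceedance:

$$u^2\int_0^\infty\!\!\int_0^\infty e^{-u(a+b+1/(ab))}\,da\,db\sim\frac{2\pi}{\sqrt3}\,ue^{-3u}\sim\frac{e^{-x}}{|\Delta_T|},\tag{12}$$

because $|\Delta_T|\sim T^2/16$. The integral concentrates within distance of order $u^{-1/2}$ of $(1,1)$. By symmetry of the three factors, unbalanced exceedances therefore have probability $o(T^{-2})$. Both estimates are unchanged if the cutoffs $u$ and $(1-L^{-1/4})u$ move by $o(1)$.

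For integers with $k+k'\not\equiv0\pmod T$, summing a geometric series gives

$$\frac{|E\,d(k/T)d(k'/T)|}T\le\sum_s|r(s)|\min\Big(\frac{|s|}T,\frac1{2T|(k+k')/T|_{\mathbf T}}\Big).$$

Take a fixed number $m$ of distinct indices in $(0,T/2)$. The real and imaginary parts of the corresponding normalized transforms have covariance $\frac12\mathrm{Id}+o(1)$. Call the indices *separated* if they are at distance at least $\sqrt T$ from each other, from 0 and from $T/2$. In that case the covariance is $\frac12\mathrm{Id}+O(T^{-1/2})$.

The cumulants of order $q\ge3$ are at most $C^q(q!)^{1+\gamma}T^{1-q/2}$. Lemma 2, with a large $b$, gives three facts.

(a) The probability that $m$ distinct factors all exceed $(1-L^{-1/4})u$ is at most $T^{-2m/3+o(1)}$.

(b) Any exceedance has probability at most $T^{-2+o(1)}$, because its three factors add up to more than $3u$.

(c) For points whose indices are separated, the joint probability of balanced exceedances is asymptotic to its value for independent exponentials. An unbalanced exceedance has probability $o(T^{-2})$.

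Only $O(T^{3/2})$ points have indices that are not separated. By (b) and (c), with probability tending to one, every exceedance is balanced.

We now compute the $q$-th factorial moment of the number of balanced exceedances. By (c) and (12), the $q$-tuples of points with $3q$ separated indices contribute $e^{-qx}+o(1)$. There are $O(T^{2q-1/2})$ other tuples with $3q$ distinct indices. By (a), they contribute $o(1)$.

In the remaining tuples, some triples $\{k_1,k_2,k_1+k_2\}$ intersect. Order each connected family so that every triple after the first meets an earlier one, and apply (a).

- The first triple has $O(T^2)$ choices and brings a probability factor $T^{-2}$.
- A later triple with two new indices has $O(T)$ choices and brings a factor $T^{-4/3}$.
- A triple with one new index has $O(1)$ choices and brings a factor $T^{-2/3}$.
- A triple with no new index has $O(1)$ choices.

The second triple of a family always has a new index, because distinct points give distinct triples. These tuples therefore contribute at most $T^{-1/3+o(1)}$.

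All factorial moments converge to those of the Poisson law with mean $e^{-x}$. The probability of no exceedance thus tends to $\exp(-e^{-x})$. The last assertion follows from

$$\sup_\lambda\big|T^{-1}E|d(\lambda)|^2-f(\lambda)\big|\le\sum_s|r(s)|\min(1,|s|/T)=o(1/L).\qquad∎$$
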